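# The Price of Evidence for the Null in Bayesian Goodness-of-Fit Testing

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how much power a Bayes factor must give up in order to support a true parametric null hypothesis at a prescribed rate. If the log Bayes factor grows at least like $r(n)$ under the null then, whatever the prior, it misses $\beta$-smooth alternatives at a distance of order $\max\{(\sqrt{r(n)}/n)^{2\beta/(4\beta+1)},\sqrt{r(n)/n}\}$. When $r(n)$ is at least of order $\log\log n$, one explicit prior attains this rate for all $\beta$. For $r(n)=n^a$ with $a>1/(2\beta+1)$ we find the exact constant, which for $\beta\le2$ is attained by a reweighted mixture of triangular distributions. We also give a necessary and sufficient condition for consistency under a composite null when the alternative is built by embedding.

Running headline: The Price of Evidence for the Null

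Key words: Bayes factor, Bayesian nonparametrics, goodness of fit, non-local prior, separation rate

## 1. Introduction

Suppose that $Y^n=(Y_1,\dots,Y_n)$ is an independent sample from a density $p$ on $[0,1]$, and that we wish to assess a parametric family $\mathcal F_0=\{p_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^d$. The hypotheses are

$$H_0:p\in\mathcal F_0\quad\text{against}\quad H_1:p\notin\mathcal F_0 .$$

Given a prior $\pi_0$ on $\Theta$ and a prior $\pi_1$ on densities, neither depending on $n$, the Bayes factor in favour of $H_0$ is

$$B_n=\left\{\int_\Theta\prod_{i=1}^np_\theta(Y_i)\,\pi_0(d\theta)\right\}\left\{\int\prod_{i=1}^np(Y_i)\,\pi_1(dp)\right\}^{-1}.$$

One attraction of $B_n$ is that it can accumulate evidence for a true null. Conditions for $B_n\to\infty$ under $H_0$ were given by Verdinelli & Wasserman (1998) and Dass & Lee (2004) for a point null, and by Ghosal *et al.* (2008) and McVinish *et al.* (2009) for a parametric null. Hairault *et al.* (2022) treated finite mixtures against Dirichlet process mixtures.

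The evidence can accumulate very slowly. For mixtures of triangular distributions and a uniform null, McVinish *et al.* (2009) showed that $\log B_n$ grows only like $\frac12\log n$, although it decreases linearly under a fixed alternative. Their remark 6 observes that faster growth requires taking prior mass away from the vicinity of the null. The non-local priors of Johnson & Rossell (2010) do this in parametric problems and make $\log B_n$ grow like a power of $n$; see also Rossell & Telesca (2017). These results concern particular classes of priors. They leave open what faster evidence must cost, and how the mass is best removed.

The natural measure of cost is the distance at which alternatives are detected. For $\beta$-smooth densities the minimax distance is $n^{-2\beta/(4\beta+1)}$ (Ingster, 1987). If $\beta$ is unknown, $n$ is replaced by $n/\sqrt{\log\log n}$ (Ingster, 2000; Fromont & Laurent, 2006). Salomond (2018) obtained separation rates for Bayesian tests based on the posterior of a distance. Johnson (2013) optimised Bayes factors at a fixed sample size and threshold.

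In this paper we solve the optimisation problem over all priors. Suppose that $\log B_n$ is required to grow like $r(n)$ under the null, where $r(n)$ is at least of order $\log\log n$. We show that the best possible separation rate is

$$\rho_n=\rho_n(\beta)=\max\left\{\left(\frac{\sqrt{r(n)}}{n}\right)^{2\beta/(4\beta+1)},\ \sqrt{\frac{r(n)}{n}}\right\}.\tag{1}$$

For $r(n)=n^a$ with $1/(2\beta+1)<a<1$, we show that the optimal detection boundary lies at Kullback-Leibler divergence

$$\{1+o(1)\}\,\frac{a^a}{(1+a)^{1+a}}\;n^{a-1}$$

from the null family.

Section 2 gives the lower bounds, which require no regularity of $\pi_1$. Section 3 attains the exact constant. Section 4 studies embedded priors, characterises their consistency under the null, and uses them to attain (1) for all $\beta$ at once. Section 5 is a discussion, and the longer proofs are in the Appendix.

We use the following notation. Capital letters denote the distribution functions of densities, as well as the corresponding laws, and $F_n$ is the empirical distribution function. We write $K(p,q)=\int p\log(p/q)$ and $K(p,\mathcal F_0)=\inf_\theta K(p,p_\theta)$. For $m<\beta\le m+1$, the Hölder norm of a function is the largest of the supremum norms of its derivatives of orders $0,\dots,m$ and the $(\beta-m)$-Hölder constant of the last of these. The set of densities $p\ge1/L$ with Hölder norm at most $L$ is $\mathcal C(\beta,L)$. For a positive density $f$ we put

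$$M_{j,n}(f)=\int\prod_{i=1}^n\frac{p(Y_i)}{f(Y_i)}\,\pi_j(dp),\qquad j=0,1,$$

so that $B_n=M_{0,n}(f)/M_{1,n}(f)$. Positive constants $c,C$ may change from line to line.

## 2. A lower bound for every prior

We make two assumptions on the null model.

*Assumption A1:* $\Theta$ is compact and convex with non-empty interior. The function $(\theta,y)\mapsto\log p_\theta(y)$ is infinitely differentiable on a neighbourhood of $\Theta\times[0,1]$. Distinct parameters give distinct densities, and the Fisher information is positive definite on $\Theta$.

*Assumption A2:* $\pi_0$ has a Lebesgue density that is bounded away from zero and infinity.

A point null is included as the case $d=0$. The third assumption describes the rates of evidence that we consider.

*Assumption A3:* The function $r$ is concave and non-decreasing on $[0,\infty)$, with $r(0)=0$. As $x\to\infty$, $r(x)\to\infty$ and $r(x)/x\to0$.

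Examples are $\log\log(e+x)$, $\frac12\log(1+x)$ and $x^a$ with $0<a<1$. Under *A3*, $r(x)/x$ is non-increasing.

Write $p_*=p_{\theta_*}$. We say that $\pi_1$ has *evidence rate $r$ at $\theta_*$* if

$$P_*^n\{\log B_n\ge(1-\eta)r(n)\}\to1\quad\text{for every }\eta>0 .$$

No speed of convergence is required of this probability.

**Theorem 1.** *Assume A1-A3. Let $\pi_1$ be any prior with evidence rate $r$ at an interior point $\theta_*$ of $\Theta$.*

*(a) Let $p_n$ be densities with $p_n/p_*\to1$ uniformly and $nK(p_n,p_*)=O(r(n))$. Under $P_n^n$, for every $t\in(0,1)$,*

$$\log B_n\ge r\big((1-t)n\big)-\frac{nK(p_n,p_*)}{t}-o_P(r(n)).$$

*(b) Let $\beta>0$ and let $L$ be such that $p_*\in\mathcal C(\beta,L/2)$. There are $c>0$ and densities $p_n\in\mathcal C(\beta,L)$ such that $\inf_\theta\|p_n-p_\theta\|_1\ge c\rho_n$ for large $n$, and*

$$P_n^n\{\log B_n\ge r(n)/4\}\to1 .$$

*Proof.* The idea is that a sample from a nearby alternative contains a large exact sample from the null. We let the Bayes factor see that subsample first, and then bound the evidence which the other observations can undo.

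Fix $t\in(0,1)$ and a finitely supported distribution $\Lambda_n$ on densities. Draw $q$ from $\Lambda_n$ and, independently, $N$ from the binomial distribution with parameters $n$ and $1-t$. Given these, draw $Y_1,\dots,Y_N$ from $p_*$ and $Y_{N+1},\dots,Y_n$ from $q$, all independently. Call the joint law $Q$. Since $B_n$ is symmetric in the observations, its law given $q$ is the same as under independent sampling from $(1-t)p_*+tq$.

Given $N$, the density of $Y^n$ with respect to $P_*^n$ is

$$Z_n=\int\prod_{i>N}\frac{q(Y_i)}{p_*(Y_i)}\,\Lambda_n(dq).$$

Write $M_{j,m}=M_{j,m}(p_*)$. The sequence $(M_{1,m})$ is a non-negative martingale under $P_*$. Hence, for $x>0$,

$$Q\left(M_{1,n}>e^xM_{1,m}Z_n\mid N=m\right)\le e^{-x}E_*\left[\frac{M_{1,n}}{M_{1,m}};\,M_{1,m}>0\right]\le e^{-x}.$$

By lemma 2(c) in the Appendix, $M_{0,n}\ge cn^{-d/2}$ for all data. The first $N$ observations are a sample from $p_*$ and $N/n\to1-t$ in probability, so lemma 2(a) gives $M_{0,N}=O_P(n^{-d/2})$. Therefore

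$$\log B_n\ge\log B_N-\log Z_n-O_P(1).$$

By *A3*, $r(N)/r((1-t)n)\to1$ in probability. The evidence rate now gives, under $Q$,

$$\log B_n\ge r\big((1-t)n\big)-\log Z_n-o_P(r(n)).\tag{2}$$

For (a), write $p_n=p_*(1+u_n)$ and $K_n=K(p_n,p_*)$. Let $\Lambda_n$ be the point mass at $q_n=p_*(1+u_n/t)$, which is a density for large $n$. Given $N$, $\log Z_n$ is a sum of $n-N$ independent terms with mean $\{1+o(1)\}K_n/t^2$ and variance $O(K_n)$. Thus $\log Z_n=nK_n/t+o_P(r(n))$, and (2) gives the result.

For (b), take $t=1/2$ and use the random perturbations of Ingster (1987). Let $\phi\ne0$ be smooth and supported in $(0,1)$, with $\int\phi=0$ and $|\phi|\le1$. Put $k=\lceil\rho_n^{-1/\beta}\rceil$, $\phi_j(y)=\phi(ky-j+1)$ and $h=c_0\rho_n$, where $c_0\le1$ is a small constant. For $\xi\in\{-1,1\}^k$ let

$$p_\xi=p_*+h\sum_{j=1}^k\xi_j\phi_j,\qquad q_\xi=2p_\xi-p_* .$$

For small $c_0$ and large $n$, each $q_\xi$ is a density and each $p_\xi$ lies in $\mathcal C(\beta,L)$.

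Integrating $p_\xi-p_\theta$ against $\sum_j\xi_j\phi_j$ gives

$$\|p_\xi-p_\theta\|_1\ge h\|\phi\|_2^2-C|\theta-\theta_*|/k .$$

Lemma 1 gives $\|p_\xi-p_\theta\|_1\ge c|\theta-\theta_*|-h$. As $k\to\infty$, these two bounds show that $\inf_\theta\|p_\xi-p_\theta\|_1\ge ch$ for large $n$.

Let $\Lambda_n$ be uniform on the $q_\xi$, and put $b_j=\int\phi_j^2/p_*\le C/k$. With $\xi,\xi'$ independent and uniform,

$$E_Q(Z_n\mid N)=E_{\xi,\xi'}\Big(1+4h^2\sum_jb_j\xi_j\xi_j'\Big)^{n-N}\le\prod_j\cosh(4nh^2b_j)\le\exp\Big[C\min\Big\{\frac{n^2h^4}{k},nh^2\Big\}\Big].$$

By (1), either $n^2\rho_n^{4+1/\beta}=r(n)$ or $n\rho_n^2=r(n)$. The last exponent is therefore at most $Cc_0^2r(n)$. For small $c_0$, Markov's inequality gives $Q\{\log Z_n\le r(n)/8\}\to1$.

Since $r(n/2)\ge r(n)/2$, inequality (2) gives $Q\{\log B_n\ge r(n)/4\}\to1$. This probability is the average over $\xi$ of the corresponding probabilities under $P_\xi^n$. We take for $p_n$ a $p_\xi$ at which it is largest. ∎

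*Remark 1.* The order of $\rho_n$ is the one associated with tests of level $e^{-r(n)}$; see Kim (2026) for finite dimensional rates of this form. Nevertheless theorem 1 is false for priors that depend on $n$, so it cannot be deduced from a testing bound at a single sample size.

To see this, let the null be uniform and let $p_n\to1$ uniformly, with $p_n$ continuous and $nK(p_n,1)\to\infty$ arbitrarily slowly. Divide $[0,1]$ into $m$ equal cells. Form $2^n$ independent random sets by retaining each cell independently with probability half the average of $p_n$ over it. Let the prior give equal weights to the uniform densities on these sets. As $m\to\infty$ with $n$ and the data fixed, $B_n^{-1}$ converges in law to a binomial variable with $2^n$ trials and mean $\prod_ip_n(Y_i)$. This mean tends to zero under the null and to infinity under $p_n$. So for large enough $m=m_n$ and suitable realisations of the sets, $B_n=\infty$ with probability tending to one under the null, while $B_n\to0$ under $p_n$.

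*Remark 2.* The two terms of (1) meet when $r(n)=n^{1/(2\beta+1)}$, where both equal the minimax estimation rate $n^{-\beta/(2\beta+1)}$. If $r$ is of larger order, theorem 1(b) shows that the posterior from $\frac12\pi_0+\frac12\pi_1$ concentrates on $\mathcal F_0$ under densities much further away than that rate. This posterior then cannot contract at the minimax rate uniformly over $\mathcal C(\beta,L)$.

## 3. Optimally reweighted priors

3.1. **Definitions.** Let

$$w(\kappa)=\sup_{x\ge0}\{r(x)-\kappa x\},\qquad\kappa\ge0 .$$

The function $w$ is non-negative, non-increasing, and finite except at zero. By its definition and *A3*,

$$w(\kappa)+\kappa x\ge r(x),\qquad w\big(r(n)/n\big)\le r(n).\tag{3}$$

In this section $r(x)=x^a$ with $0<a<1$, so that $w(\kappa)=(1-a)(a/\kappa)^{a/(1-a)}$. We measure departure from the null by

$$D(p)=\inf_\theta\frac12\int\frac{(p-p_\theta)^2}{\max(p,p_\theta)} .$$

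Starting from a prior $\Pi$ on densities, we define

$$\pi_1(dp)\propto\exp\{-w(D(p))\}\,\Pi(dp).\tag{4}$$

The weight has the form that appears in the inverse moment priors of Johnson & Rossell (2010). The use of a mixing distribution to shape a boundary for the likelihood ratio goes back to Robbins & Siegmund (1970).

We need two assumptions on $\Pi$, both of the kind used in density estimation.

*Assumption B1:* There are sets $\mathcal G_n$ with $\Pi(\mathcal G_n^c)\le\exp(-n^a)$ for large $n$, which can be covered by $\exp\{o(n^a)\}$ sets of diameter at most $1/n$ in the supremum norm.

*Assumption B2:* There is a sequence $\epsilon_n=o(n^{(a-1)/2})$ such that, for every $L$,

$$\inf_{p\in\mathcal C(\beta,L)}\Pi(q:\|q-p\|_\infty\le\epsilon_n)\ge\exp\{-o(n^a)\}.$$

3.2. **The exact boundary.** For $z>0$ define

$$\psi_a(z)=\max_{0<t<1}\left\{(1-t)^a-\frac zt\right\},\qquad z_a=\max_{0<t<1}t(1-t)^a=\frac{a^a}{(1+a)^{1+a}} .$$

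The function $\psi_a$ is strictly decreasing and vanishes at $z_a$.

**Theorem 2.** *Assume A1, A2, B1 and B2, and let $\pi_1$ be given by (4).*

*(a) The prior $\pi_1$ has evidence rate $n^a$ at every point of $\Theta$.*

*(b) Let $p_n\in\mathcal C(\beta,L)$ and $n^{1-a}K(p_n,\mathcal F_0)\to z$. If $0<z<\infty$ then, under $P_n^n$,*

$$n^{-a}\log B_n\le\psi_a(z)+o_P(1).$$

*If $z=\infty$ then $n^{-a}\log B_n\to-\infty$ in probability.*

The proof is in Appendix (i).

*Remark 3.* Suppose in (b) that $z<\infty$ and that $K(p_n,\mathcal F_0)$ is attained at a fixed interior point $\theta_*$. By theorem 1(a), every prior with evidence rate $n^a$ at $\theta_*$ satisfies $n^{-a}\log B_n\ge\psi_a(z)-o_P(1)$. The prior (4) therefore has $n^{-a}\log B_n\to\psi_a(z)$. To first order, no competitor gives more evidence against the null along any one of these sequences, even if it was designed for that sequence.

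3.3. **Mixtures of triangular distributions.** Let $S_k$ be the set of continuous densities that are linear between the knots $0,1/k,\dots,1$. These are the Type I mixtures of McVinish *et al.* (2009). Let $\Pi$ choose $k$ with probability proportional to $\exp(-k\log^2k)$, and then a member of $S_k$ uniformly, that is, with flat Dirichlet weights. We check *B1* and *B2* when $\beta\le2$ and $a>1/(2\beta+1)$.

The set $S_k$ is convex and $k$-dimensional, with diameter at most $Ck^2$ in the supremum norm. Shrinking it towards one of its points shows that a ball of radius $\epsilon\le1$ about that point has conditional prior probability at least $(\epsilon/Ck^2)^k$. A packing argument then covers $S_k$ by $(Cnk^2)^k$ sets of diameter $1/n$. So *B1* holds with $\mathcal G_n$ the union of the $S_k$ over $k\le n^a(\log n)^{-3/2}$.

Linear interpolation followed by normalisation approximates each $p\in\mathcal C(\beta,L)$ within $Ck^{-\beta}$ by a member of $S_k$. Take $\epsilon_n=n^{(a-1)/2}/\log n$, and let $k$ be a large multiple of $\epsilon_n^{-1/\beta}$. The probability in *B2* is then at least $\exp(-Ck\log^2n)$. This suffices because $(1-a)/(2\beta)<a$.

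The same argument applies to every $\beta>0$ if $S_k$ is the set of polynomial densities of degree at most $k$. The diameter and approximation bounds are then the inequalities of Nikolskii and Jackson (DeVore & Lorentz, 1993).

**Corollary 1.** *Assume A1-A2, let $1/(2\beta+1)<a<1$, and put*

$$\mathcal A_n(z)=\{p\in\mathcal C(\beta,L):K(p,\mathcal F_0)\ge zn^{a-1}\}.$$

- *There is a prior, not depending on $\beta$ or $L$, with evidence rate $n^a$ at every point of $\Theta$, such that $B_n\to0$ in probability uniformly over $\mathcal A_n(z)$ for every $z>z_a$.*
- *Let $z<z_a$. For every prior with evidence rate $n^a$ at an interior point $\theta_*$ with $p_*\in\mathcal C(\beta,L/2)$, there are $p_n\in\mathcal A_n(z)$, for large $n$, under which $B_n\to\infty$ in probability.*

*Proof.* The first statement follows from theorem 2 with the polynomial prior, by passing to subsequences.

For the second, let $u\ne0$ be smooth and orthogonal in $L_2(p_*)$ to the constants and to the scores at $\theta_*$. Take $p_n=p_*(1+c_nu)$, with $c_n$ chosen so that $n^{1-a}K(p_n,p_*)$ has a positive limit in $(z,z_a)$. By the expansion (11) in the Appendix, $K(p_n,\mathcal F_0)=K(p_n,p_*)$ for large $n$. Now apply theorem 1(a) with $t=1/(1+a)$. ∎

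## 4. Bayes factors with embedded priors

4.1. **Consistency under a parametric null.** When $r(n)$ is of smaller order than $\log n$, the factor $n^{-d/2}$ in the null marginal likelihood cannot be neglected. We cancel it by using the embedded alternative of Verdinelli & Wasserman (1998),

$$p_{\theta,g}(y)=p_\theta(y)\,g(P_\theta(y)),$$

whose distribution function is $G\circ P_\theta$. Here $\theta$ has prior $\pi_0$ and, independently, the density $g$ on $[0,1]$ has a prior $\lambda$. We call the law of $p_{\theta,g}$ the *embedded prior*. Rousseau (2007) studied such priors under conditions on posterior contraction and prior concentration. The next theorem needs neither.

Let $\delta(\theta,G)=\inf_{\theta'}\|G\circ P_\theta-P_{\theta'}\|_\infty$. Provided that $\delta$ is not almost surely zero, we also define the *reweighted embedded prior*

$$\pi_1(d\theta,dg)\propto\exp\{-w(\delta(\theta,G)^2/2)\}\,\pi_0(d\theta)\,\lambda(dg).\tag{5}$$

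**Theorem 3.** *Assume A1-A2. Let $\lambda$ be any prior and $\theta_*$ any point of $\Theta$.*

*(a) With the embedded prior, $B_n\to\infty$ in $P_*$ probability if and only if*

$$\lambda\left(G=P_*\circ P_\theta^{-1}\text{ for some }\theta\in\Theta\right)=0.\tag{6}$$

*If (6) fails then $B_n=O_P(1)$.*

*(b) If $r$ satisfies A3, the prior (5) gives $\log B_n\ge r(n)-O_P(1)$ under $P_*$.*

*Proof.* A change of variable shows that

$$\Delta(\theta,G):=\|G\circ P_\theta-P_*\|_\infty=\|G-P_*\circ P_\theta^{-1}\|_\infty .$$

Let $\theta_G$ minimise this over $\theta$, and let $\Delta_G$ be the minimum. The null densities are bounded above and below, so lemma 1 gives

$$2\Delta(\theta,G)\ge\|P_*\circ P_\theta^{-1}-P_*\circ P_{\theta_G}^{-1}\|_\infty\ge c\|P_\theta-P_{\theta_G}\|_\infty\ge c|\theta-\theta_G| .$$

The constant does not depend on $G$, however irregular $G$ may be. Hence

$$\sup_G\int e^{-n\Delta(\theta,G)^2/2}\,\pi_0(d\theta)\le Cn^{-d/2}.\tag{7}$$

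For a sample from $F$, the Dvoretzky-Kiefer-Wolfowitz inequality bounds the probability that $\sqrt n\|F_n-F\|_\infty\ge x$ by $2e^{-2x^2}$ (Massart, 1990). Let $\Omega_n=\{\sqrt n\|F_n-P_*\|_\infty\le x\}$, whose null probability is at least $1-2e^{-2x^2}$. Since $2(v-x)_+^2\ge v^2-2x^2$, we have for either prior

$$E_*[M_{1,n}(p_*);\Omega_n]=\int P_{\theta,g}^n(\Omega_n)\,d\pi_1\le2e^{2x^2}\int e^{-n\Delta(\theta,G)^2}d\pi_1 .\tag{8}$$

By lemma 2(a), $n^{d/2}M_{0,n}(p_*)$ and its reciprocal are both $O_P(1)$. For the embedded prior, (7) and (8) therefore give

$$B_n^{-1}=O_P\left(\int e^{-n\Delta_G^2/2}\,\lambda(dg)\right).$$

Under (6) the integral tends to zero by dominated convergence.

For the prior (5), note that $\Delta\ge\delta$. By (3), $w(\delta^2/2)+n\Delta^2/2\ge r(n)$. Now (7) and (8) give $B_n^{-1}=O_P(e^{-r(n)})$, which is (b).

Finally, suppose that $G=P_*\circ P_{\theta'}^{-1}$, so that $p_{\theta',g}=p_*$. The derivatives of $\log p_{\theta,g}(y)$ in $(\theta,y)$ up to order two are bounded, uniformly in $\theta'$. For $|\theta-\theta'|\le n^{-1/2}$ we thus have $K(p_*,p_{\theta,g})\le C/n$, and integration by parts gives

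$$\sum_i\log\frac{p_{\theta,g}(Y_i)}{p_*(Y_i)}\ge-C(1+x)\quad\text{on }\Omega_n .$$

These $\theta$ have prior probability at least $cn^{-d/2}$. If (6) fails, it follows that $M_{1,n}(p_*)\ge ce^{-Cx}n^{-d/2}$ on $\Omega_n$, and so $B_n=O_P(1)$. ∎

*Remark 4.* For $d=0$, condition (6) says that $\lambda$ has no atom at the uniform density, which is the condition of Dass & Lee (2004). In general it says that $\lambda$ does not charge one $d$-dimensional family of smooth densities. It holds at every $\theta_*$ if the values of $G$ at some $d+1$ points have a joint Lebesgue density, as they do for a Pólya tree. It also holds for Type I triangular mixtures with $k\ge2$ and Dirichlet weights, since these almost surely have a kink. Embedding such mixtures thus removes the inconsistency exhibited in section 4.1 of McVinish *et al.* (2009), whatever the value of $d$.

4.2. **The optimal separation rate.** For $V=P_{\theta'}\circ P_\theta^{-1}-\mathrm{id}$, lemma 1 gives $\|V'\|_\infty\le C|\theta-\theta'|$ and $\|V\|_2\ge c|\theta-\theta'|$. We may therefore fix an integer $J\ge1$, depending only on $\mathcal F_0$, such that

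$$\|V'\|_\infty\le(J/2)\|V\|_2\quad\text{for all }\theta,\theta'.\tag{9}$$

Let $\lambda$ be the law of $G=H\circ T_s$, constructed as follows.

- Draw independent positive integers $i_1,i_2,i_3$, each with probabilities proportional to $i^{-2}$. Put $k=2^{i_1}$, $A=2^{i_2}$ and $s=\pm2^{-i_3}/(4\pi J)$, with a uniformly random sign.
- Put $T_s(u)=u+s\sin(2\pi Ju)$.
- Let $H$ be the distribution function of a histogram with $k$ equal cells and Dirichlet$(A/k,\dots,A/k)$ cell probabilities.

Mixing over the precision $A$, as in Good (1967), gives sensitivity to many small deviations. The map $T_s$ lets the posterior keep away from the null at little cost in likelihood. The prior $\lambda$ depends on neither $r$ nor $\beta$.

**Theorem 4.** *Assume A1-A3 and $\liminf r(n)/\log\log n>0$. With this $\lambda$, the prior (5) has evidence rate $r$ at every point of $\Theta$. Moreover, let $\beta,L>0$ and let $p_n\in\mathcal C(\beta,L)$ satisfy*

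$$\inf_\theta\|p_n-p_\theta\|_2\big/\rho_n(\beta)\to\infty .$$

*Then $\log B_n/r(n)\to-\infty$ in $P_n^n$ probability.*

The proof is in Appendix (ii).

*Remark 5.* Theorem 4 holds for every such sequence and so is uniform over the alternatives. Together with theorem 1(b), it shows that (1) is the optimal separation rate in $L_1$, $L_2$ and Hellinger distance. For $r(x)=\log\log(e+x)$ it is the adaptive minimax rate of Ingster (2000). Thus $B_n$ can grow like any fixed power of $\log n$ under the null with no loss in the adaptive rate, and every evidence rate of larger order entails a loss.

## 5. Discussion

We have found the optimal exchange between evidence for a true parametric null and power against smooth alternatives. The constraint arises because one prior has to serve at all sample sizes. In both of our constructions, mass is removed from around the null with the weight $e^{-w}$, where $w$ is the conjugate of the desired rate. For fast polynomial rates this weight has the inverse moment form, and remark 3 shows that it cannot be improved to first order by any prior.

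Two problems remain. When $r(n)$ is of order $n^{1/(2\beta+1)}$ or smaller, we have determined the rate of separation but not the constant. We have also assumed a regular null family. For singular families such as finite mixtures, the order of the null marginal likelihood varies with the parameter, and the cancellation in theorem 3 would need to be reconsidered.

## Appendix

(i) *Proof of theorem 2.*

For part (a) we bound a fractional moment, in the manner of Walker (2004). Let $\varphi(x)=(x-1)^2/\{2\max(x,1)\}$. Then $|\varphi'|\le1$, and $\varphi''(x)=\min(1,x^{-3})$. Comparing second derivatives gives, for $x\ge0$ and $0<s<1$,

$$x^s\le1+s(x-1)-s(1-s)\varphi(x).$$

Also $\int p_*\varphi(p/p_*)\ge D(p)$ for every $\theta_*\in\Theta$.

Cover $\mathcal G_n$ by $N_n$ sets as in *B1*. In the $j$th set choose $p_j$ at which $e^{-w(D(\cdot))}$ is at least half its supremum over the set, and put $f_j=p_j+1/n$. Then

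$$\int_{\mathcal G_n}e^{-w(D(p))}\prod_i\frac{p(Y_i)}{p_*(Y_i)}\,\Pi(dp)\le X_n:=2\sum_je^{-w(D(p_j))}\prod_i\frac{f_j(Y_i)}{p_*(Y_i)} .$$

The preceding inequalities give $\int p_*(f_j/p_*)^s\le\exp\{2/n-s(1-s)D(p_j)\}$. By (3),

$$E_*X_n^s\le2e^2\sum_j\exp\big[-s\{w(D(p_j))+(1-s)nD(p_j)\}\big]\le2e^2N_ne^{-s(1-s)n^a}.$$

Hence

$$P_*^n\{X_n>e^{-(1-2s)n^a}\}\le2e^2N_ne^{-s^2n^a}\to0 .$$

The integral over $\mathcal G_n^c$ has expectation at most $e^{-n^a}$. The normalising constant in (4) is positive by *B2*, and $\log M_{0,n}(p_*)=O_P(\log n)$ by lemma 2(a). As $s$ is arbitrary, (a) follows.

For part (b), we may pass to subsequences and assume that $p_n\to p_\infty$ uniformly. If $p_\infty\notin\mathcal F_0$ then $z=\infty$, and lemma 3 gives the result; its condition on $\pi_1$ follows from *B2*.

Otherwise $K_n=K(p_n,\mathcal F_0)\to0$. Let the infimum be attained at $\theta_n$, and write $f=p_{\theta_n}$ and $p_n=f(1+u)$. By equicontinuity $\|u\|_\infty\to0$, and so $2K_n=\{1+o(1)\}\int u^2f$. Lemma 2(a) gives $M_{0,n}(f)=O_P(1)$.

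Fix $t\in(0,1]$ and put $q_n=f(1+u/t)$. For some $L'$ and all large $n$, $q_n\in\mathcal C(\beta,L')$. Let $\mathcal U_n=\{q:\|q-q_n\|_\infty\le\epsilon_n\}$. Since $\epsilon_n^2=o(K_n)$, Taylor expansion gives, uniformly over $q\in\mathcal U_n$,

$$\int p_n\log\frac qf=\Big\{\frac2t-\frac1{t^2}+o(1)\Big\}K_n,\qquad\int p_n\log^2\frac qf=O(K_n).$$

We next bound $D(q)$ from below. For $\theta\in\Theta$,

$$\int\frac{(q_n-p_\theta)^2}{f}=\frac1{t^2}\int u^2f-\frac2t\int u(p_\theta-f)+\int\frac{(p_\theta-f)^2}{f}.$$

The optimality of $\theta_n$ and the convexity of $\Theta$ give $(\theta-\theta_n)^\top\int u\nabla p_{\theta_n}\le0$. Therefore $\int u(p_\theta-f)\le C\|u\|_\infty|\theta-\theta_n|^2$. The last term of the display is at least $c|\theta-\theta_n|^2$, so for large $n$ the whole is at least $t^{-2}\int u^2f$.

For $q\in\mathcal U_n$ we have $D(q)\to0$ uniformly. The $\theta$ attaining $D(q)$ thus satisfies $\theta-\theta_n\to0$, and $\max(q,p_\theta)/f\to1$ uniformly. It follows that $D(q)\ge\{1-o(1)\}K_n/t^2$ on $\mathcal U_n$.

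Now restrict $M_{1,n}(f)$ to $\mathcal U_n$, and note that the normalising constant in (4) is at most one. Apply Jensen's inequality under $\Pi(\cdot\mid\mathcal U_n)$, then Chebyshev's inequality and *B2*. This gives

$$-\log B_n\ge\Big(\frac2t-\frac1{t^2}\Big)nK_n-w\Big(\{1-o(1)\}\frac{K_n}{t^2}\Big)-o_P(nK_n).$$

If $z=\infty$, take $t=1$. The term involving $w$ is then at most $n^a$ by (3), and the result follows.

If $z<\infty$, take the $t$ that attains $\psi_a(z)$. It satisfies $a(1-t)^{a-1}=z/t^2$, so the term involving $w$ is $\{(1-a)(1-t)^a+o(1)\}n^a$. The right side divided by $n^a$ tends to

$$\frac{2z}t-\frac z{t^2}-(1-t)^a+\frac{z(1-t)}{t^2}=\frac zt-(1-t)^a=-\psi_a(z).\qquad∎$$

(ii) *Proof of theorem 4.*

The evidence rate is given by theorem 3(b). For the second statement we may again assume that $p_n\to p_\infty$ uniformly.

Histograms approximate continuous densities uniformly, and Dirichlet distributions have full support. So the embedded prior charges every uniform neighbourhood of $p_\infty$. If $p_\infty\notin\mathcal F_0$, the weight in (5) is positive on small neighbourhoods, and lemma 3 applies.

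It remains to treat the case $\sigma:=\inf_\theta\|p_n-p_\theta\|_2\to0$. Write $r=r(n)$ and $R=\sigma/\rho_n\to\infty$. Let $\theta_n$ attain $K(p_n,\mathcal F_0)$. By lemma 1, $\sigma\le\|p_n-p_{\theta_n}\|_2\le C\sigma$.

*Reduction to a fixed parameter.* The normalising constant in (5) is at most one, so

$$B_n^{-1}\ge\int e_n(\theta)\,\pi_0(d\theta\mid Y^n),\qquad e_n(\theta)=\int e^{-w(\delta(\theta,G)^2/2)}\prod_ig(P_\theta(Y_i))\,\lambda(dg).$$

We shall show that, uniformly over non-random $\theta\in\Theta$ with $|\theta-\theta_n|\le n^{-1/2}$,

$$P_n^n\{e_n(\theta)\ge\exp(c\sqrt R\,r)\}\to1.\tag{10}$$

Suppose that this holds, and let $\nu$ be the measure in lemma 2(b). By Fubini's theorem and Markov's inequality, with probability tending to one the inequality in (10) holds on a set of $\nu$-measure at least $1/2$. Lemma 2(b) then gives $-\log B_n\ge c\sqrt R\,r-O_P(1)$, as required.

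*Choice of one component of $\lambda$.* Fix such a $\theta$. For large $n$ we can choose values of the hyperparameters such that each of

$$k\rho_n^{1/\beta},\qquad\frac{A\sqrt R\,r}{n^2\sigma^2},\qquad\frac{|s|}{8\sqrt{r/n}}$$

lies in $[1,2)$. Choose the sign of $s$ so that $\int p_n\{T_s'(P_\theta)-1\}\ge0$. The indices $i_1,i_2,i_3$ are $O(\log n)$, so this component has prior probability at least $c(\log n)^{-6}\ge e^{-Cr}$.

By (1), $n\rho_n^2\ge r$ and $n^2\rho_n^4\ge kr/2$. Hence

$$\frac nA\le R^{-3/2},\qquad\frac{n^3\sigma^2}{A^2}\le\frac rR,\qquad\frac{n^2k}{A^2}\le\frac{2r}{R^3}.$$

Let $F=T_s\circ P_\theta$, with density $f$. The variables $U_i=F(Y_i)$ are independent with density $\gamma=(p_n/f)\circ F^{-1}$, whose Hölder norm is at most $C$. As $\|f-p_{\theta_n}\|_\infty\le C\rho_n=o(\sigma)$, the norm $\|\gamma-1\|_2$ is of exact order $\sigma$. Let $\bar\gamma$ be obtained by averaging $\gamma$ over each of the $k$ cells. Lemma 4 gives

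$$c\sigma^2\le S:=\|\bar\gamma-1\|_2^2\le C\sigma^2 .$$

Keeping only the chosen component,

$$e_n(\theta)\ge e^{-Cr}\cdot\prod_iT_s'(P_\theta(Y_i))\cdot m_n\cdot E\big[e^{-w(\delta(\theta,H\circ T_s)^2/2)}\mid U^n\big].$$

Here $m_n$ is the marginal likelihood of $U^n$ under the Dirichlet histogram, and the expectation is under the posterior of $H$. We bound the last three factors in turn, using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.

*The first factor.* Its logarithm has mean at least $-Cns^2$, by the choice of sign, and variance at most $Cns^2$. Since $ns^2\le Cr$, the factor exceeds $e^{-Cr}$ with probability tending to one.

*The second factor.* Let $\kappa(u,v)=k-1$ if $u$ and $v$ lie in the same cell, and $\kappa(u,v)=-1$ otherwise. Multiplying the successive predictive densities gives

$$m_n=\prod_{i=1}^n(1+X_i),\qquad X_i=\frac1{A+i-1}\sum_{j<i}\kappa(U_j,U_i)\ge-\frac nA .$$

Direct calculation shows that

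$$E\kappa(U_1,U_2)=S,\qquad E\kappa(U_1,U_2)^2\le Ck,\qquad E\kappa(U_1,U_2)\kappa(U_1,U_3)=\int(\bar\gamma-1)^2\gamma\le CS .$$

Terms with no common index are independent. Therefore

$$E\sum_iX_i\ge\frac{cn^2S}A\ge c\sqrt R\,r,\qquad\operatorname{Var}\sum_iX_i+E\sum_iX_i^2\le C\,\frac{n^2k+n^3S}{A^2}=o(r).$$

It follows that $\log m_n\ge c\sqrt R\,r$ with probability tending to one.

*The third factor.* Let $\hat H$ be the distribution function of the empirical histogram of $U^n$. The posterior mean of $H(u)-u$ is $n\{\hat H(u)-u\}/(A+n)$, and its posterior variance is at most $1/(A+n)$. Also $E\{\hat H(u)-u\}^2\le S+1/n$. Averaging over both the data and the posterior,

$$E\|H-\mathrm{id}\|_2^2\le\frac2n+\frac{n^2S}{A^2}=o(r/n).$$

So with probability tending to one, the event $\|H-\mathrm{id}\|_2\le|s|/24$ has posterior probability at least $1/2$.

We claim that on this event $\delta(\theta,H\circ T_s)>|s|/4$. As $T_s'\ge1/2$, we have $\|H\circ T_s-T_s\|_2\le|s|/12$. If the claim failed, some $V=P_{\theta'}\circ P_\theta^{-1}-\mathrm{id}$ would satisfy $\|s\sin(2\pi J\,\cdot)-V\|_2\le|s|/3$. This would imply

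$$\|V\|_2\le2|s|,\qquad\left|\int V(u)\sin(2\pi Ju)\,du\right|\ge\frac{|s|}6 .$$

But $V(0)=V(1)=0$, so integration by parts and (9) bound the same integral by $\|V'\|_\infty/(2\pi J)\le|s|/(2\pi)$. This is a contradiction.

On the event in question we thus have $\delta^2/2\ge r/n$. By (3) the third factor is at least $e^{-r}/2$.

All the constants above are uniform in $\theta$. Since $R\to\infty$, the three bounds give (10). ∎

(iii) *Auxiliary lemmas.* Assumptions *A1-A2* are in force.

**Lemma 1.** *For $\theta,\theta'\in\Theta$,*

$$c|\theta-\theta'|\le\|P_\theta-P_{\theta'}\|_2\le\|p_\theta-p_{\theta'}\|_1\le\|p_\theta-p_{\theta'}\|_\infty\le C|\theta-\theta'| .$$

*For densities $p,q$ lying between two fixed positive constants, $c\|p-q\|_2^2\le K(p,q)\le C\|p-q\|_2^2$.*

*Proof.* If the first inequality failed, compactness would give either two distinct parameters with the same density, or a point $\theta$ and a unit vector $v$ with $v^\top\nabla P_\theta\equiv0$. Both contradict *A1*. The rest of the first display is immediate. The last statement follows by Taylor expansion of $x\log x-x+1$ about $x=1$. ∎

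**Lemma 2.** *There are $\eta,C>0$ with the following properties. Let $p$ be a bounded density, let $\theta_0$ attain $K(p,\mathcal F_0)$, and suppose that $\|p-p_{\theta_0}\|_1\le\eta$. Put $W=\sqrt n\|F_n-P\|_\infty$ and $\Xi=\exp\{C(1+W^2)\}$, so that $\Xi=O_P(1)$ under $P^n$, uniformly in $p$.*

*(a) $M_{0,n}(p_{\theta_0})\le\Xi\,n^{-d/2}$. If $p=p_{\theta_0}$, then also $M_{0,n}(p_{\theta_0})\ge\Xi^{-1}n^{-d/2}$.*

*(b) There is a non-random probability measure $\nu$ on $\{\theta\in\Theta:|\theta-\theta_0|\le n^{-1/2}\}$ such that $\pi_0(\cdot\mid Y^n)\ge\Xi^{-1}\nu$.*

*(c) If $\theta_*$ is an interior point, there is $c>0$ such that $M_{0,n}(p_*)\ge cn^{-d/2}$ for all $n$ and all data.*

*Proof.* Let $\mathcal V=\Theta-\theta_0$, $l_v=\log(p_{\theta_0+v}/p_{\theta_0})$ and $b=\int(p-p_{\theta_0})\nabla\log p_{\theta_0}$. Then

$$\int pl_v=-K(p_{\theta_0},p_{\theta_0+v})+b^\top v+O(\eta|v|^2).$$

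For small $\eta$, lemma 1 gives

$$b^\top v-C|v|^2\le\int pl_v\le b^\top v-c|v|^2,\qquad v\in\mathcal V.\tag{11}$$

This holds whether or not $\theta_0$ is optimal. When it is optimal, convexity of $\mathcal V$ also gives $b^\top v\le0$ on $\mathcal V$. Integration by parts shows that

$$\Big|\sum_il_v(Y_i)-n\int pl_v\Big|\le CW\sqrt n\,|v| .$$

Let $I$ be the integral of $e^{nb^\top v}$ over $\mathcal V\cap\{|v|\le n^{-1/2}\}$. Let $\nu$ be the law of $\theta_0+v$ when $v$ has density $e^{nb^\top v}/I$ on this set. Since $2^{-j}\mathcal V\subset\mathcal V$ and $b^\top v\le0$, rescaling shows that the corresponding integral over $\mathcal V\cap\{|v|\le2^jn^{-1/2}\}$ is at most $2^{jd}I$. Summing over dyadic shells,

$$M_{0,n}(p_{\theta_0})\le Ce^{CW^2}\int_{\mathcal V}e^{nb^\top v-cn|v|^2}dv\le Ce^{CW^2}I .$$

For $|v|\le n^{-1/2}$ the likelihood ratio is at least $\exp\{nb^\top v-C(1+W)\}$. These two bounds give (b). They also give (a), because $I\le Cn^{-d/2}$ always and $I\ge cn^{-d/2}$ when $b=0$.

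For (c), restrict the integral to a ball of radius $cn^{-1/2}$ centred at $\theta_*$ and contained in $\Theta$. Bound the prior density from below, and apply Jensen's inequality under the uniform distribution on the ball. The linear term of the log likelihood ratio averages to zero, and the remainder is at most $Cn|v|^2\le C$ in absolute value. ∎

**Lemma 3.** *Let $p_n\in\mathcal C(\beta,L)$ converge uniformly to $p_\infty\notin\mathcal F_0$. If $\pi_1$ charges every uniform neighbourhood of $p_\infty$, then $P_n^n(\log B_n\le-cn)\to1$ for some $c>0$.*

*Proof.* Integration by parts shows that $n^{-1}\sum_i\log p_\theta(Y_i)\to\int p_\infty\log p_\theta$ in probability, uniformly in $\theta$. By Chebyshev's inequality, $n^{-1}\sum_i\log p_\infty(Y_i)\to\int p_\infty\log p_\infty$. Hence

$$n^{-1}\log M_{0,n}(p_\infty)\le-K(p_\infty,\mathcal F_0)+o_P(1),$$

and $K(p_\infty,\mathcal F_0)>0$ by compactness. For every $\epsilon\in(0,1)$, the set $\{q:q\ge(1-\epsilon)p_\infty\}$ has positive prior probability. So $M_{1,n}(p_\infty)\ge c_\epsilon(1-\epsilon)^n$, and it suffices to take $\epsilon$ small. ∎

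The last lemma is known from the theory of chi-square tests (Ingster, 1987; Arias-Castro *et al.*, 2018). We include its short proof.

**Lemma 4.** *Let $f$ have $\beta$-Hölder norm at most $L$, and let $\bar f$ be obtained by averaging $f$ over each of $k$ equal cells. If $k$ is a sufficiently large power of two, depending only on $\beta$, then*

$$\|\bar f\|_2\ge\tfrac12\|f\|_2-C_\beta Lk^{-\beta}.$$

*Proof.* The polynomials of degree less than $\beta$ form a finite dimensional space. So there is a power of two, $b$, such that averaging over $b$ equal cells retains at least half the $L_2$ norm of each of them. By rescaling, the same is true on any interval.

Group the $k$ cells into blocks of $b$ consecutive cells, and let $T$ equal a Taylor polynomial of $f$ on each block. Then $\|f-T\|_\infty\le L(b/k)^\beta$ and $\|\bar T\|_2\ge\|T\|_2/2$. The triangle inequality gives the result. ∎
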